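# On the cost of checking consistency over a Component Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costantini proposed to study the existence of stable models on a *Component Graph*, whose vertices are parts of a logic program and whose edges are the handles joining them. We ask how fast consistency can be checked once this signed graph is fixed. We define the *handle width* $w$ of the part of the graph on which odd cycles depend. For finite normal programs whose components have at most $b$ interface atoms each, consistency can be decided in time $2^{wb}$ times a polynomial. Assuming the Exponential Time Hypothesis, for every single graph the coefficient of $b$ must be $\Omega(w/\log^3(w+2))$. Under the same hypothesis, an arbitrary class of graphs therefore admits a consistency check polynomial in $2^b$ and the input size if and only if $w$ is bounded on the class. We obtain the corresponding results for counting stable models. Positive recursion is unrestricted, and the results apply in particular to predicate dependency graphs of function-free encodings.

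## 1 Introduction

Deciding whether a normal logic program has a stable model (Gelfond and Lifschitz 1988) is NP-complete. Costantini (2006) analyzed this question through the negative cycles of the program and the *handles* by which they influence each other. She suggested lifting the analysis to a Component Graph, whose vertices are subprograms that communicate through an interface. She also suggested that the coarse structure of a program could speed up consistency checking. How much that structure can save was left open.

We answer this question for every graph, up to a polylogarithmic factor in the exponent and assuming the Exponential Time Hypothesis (ETH). Fix a signed graph $G$, and consider programs over $G$ with at most $b$ interface atoms per component. Let $e(G)$ be the infimum of the numbers $s$ such that consistency can be decided in time $2^{sb}$ times a polynomial. Our main result is

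$$\delta\,\frac{w}{\log^3(w+2)}\ \le\ e(G)\ \le\ w .$$

Here $\delta>0$ does not depend on $G$, and $w$ is the *handle width* of the part of $G$ on which odd cycles depend. Only the lower bound uses ETH. The same bounds hold for counting stable models, with all cycles through negation in place of the odd ones.

Each kind of cycle has its own role in the width. Odd cycles determine which components matter. Cycles through negation are the only sources of choice, so a large set of components is cheap if a few components cut it off from these cycles. Positive cycles create no choices, but they allow distant components to compare long strings through a narrow interface.

The main difficulty is the lower bound. A component that lies on no negative cycle cannot guess, and can only pass information along the arcs. Hence the undirected paths used in lower bounds for treewidth cannot in general carry a variable. We fix one maximum fractional packing of negative cycles, and build from it a *Cycle Network*. We prove that its cuts approximate the separations available to the algorithm, and that its paths can be turned into rules. The same network yields an algorithm that finds a decomposition of nearly optimal width.

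Several earlier results are related to ours. Programs without odd cycles are consistent (Fages 1994), and this characterizes the graphs that guarantee consistency (Papadimitriou and Yannakakis 1997). Algorithms are known for programs with few even cycles (Lin and Zhao 2004), with small feedback sets (Gottlob et al. 2002; Fichte and Szeider 2015), or of small treewidth. Hecher (2022) gives a lower bound for the last parameter, in the worst case over all graphs of a given treewidth. Kosub (2008) proves dichotomies for fixed points of Boolean networks over minor-closed classes of undirected graphs.

The closest models for our theorem are the classifications of constraint satisfaction by Grohe (2007) and Marx (2010). Their setting corresponds to the case where every component has a negative loop, and there Marx's bound loses only one logarithm. We follow his method of embedding a formula by concurrent flows. Measuring a bag by the size of a set that determines it is an idea of Adler (2008) for queries with functional dependencies; see also the causal treewidth of Chen and Darwiche (2022). To our knowledge, no classification was known that accounts for the directions and signs of dependencies. Further borrowed techniques are credited where they are used.

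## 2 Preliminary Definitions

### 2.1 Programs and signed graphs

A *program* $\Pi$ is a finite set of propositional rules

$$a_0\leftarrow a_1,\dots,a_i,\ \mathit{not}\ a_{i+1},\dots,\mathit{not}\ a_j .$$

Its size is $\|\Pi\|$. To *evaluate* some literals under a truth assignment is to delete the rules containing a false one, and to erase the true ones. A set $I$ of atoms is a *stable model* if it is the least model of the reduct $\Pi^I$, obtained by evaluating all negative literals under $I$. A program is *consistent* if it has a stable model.

A *signed graph* is a finite directed graph whose arcs are marked positive or negative. Loops, and parallel arcs of different signs, are allowed. Its cycles, paths and walks are directed. A cycle is *negative* if it has at least one negative arc, and *positive* otherwise. It is *odd* if it has an odd number of negative arcs.

The *dependency graph* of $\Pi$ has an arc from each body atom of a rule to its head, with the sign of the literal. We use the following standard facts.

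* **Splitting** (Lifschitz and Turner 1994). Suppose that the rules with head in a set $U$ mention only atoms of $U$. The stable models of $\Pi$ are then obtained by taking a stable model of these rules, evaluating the atoms of $U$ in the other rules, and adding a stable model of the result.
* **Cycles** (see Fages 1994). A program without negative cycles has exactly one stable model, computable in polynomial time. A program without odd cycles is consistent. In a program without positive cycles, $I$ is stable if and only if it consists exactly of the heads of the rules whose bodies are true in $I$.

### 2.2 Three published results

Logarithms are to base 2. A *fractional packing* assigns weights $p_C\ge0$ to the negative cycles of a signed graph so that $\sum_{C\ni v}p_C\le1$ for every vertex $v$. Its value is $\sum_Cp_C$.

**Fact A** (Even et al. 1998, extending Seymour 1995). *There is a constant $K_0\ge1$ with the following property, where $g(c)=K_0\log^2(c+2)$. If every fractional packing has value at most $c$, then a set of at most $c\,g(c)$ vertices meeting all negative cycles can be found in polynomial time.*

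This is a weak form of their $O(c\log c\log\log c)$ bound for directed subset feedback sets, with the negative arcs as the distinguished subset.

**Fact B** (Bourgain 1985; Linial et al. 1995). *For every pseudometric $d$ on a set $S$ of $k\ge2$ points, there is a random nonempty $A\subseteq S$ such that, for all $s,t\in S$,*

$$d(s,t)\le O(\log k)\cdot\mathbb E\,|d(A,s)-d(A,t)| .$$

Call a CNF formula *sparse* if every clause has at most three literals and every variable occurs at most three times. ETH states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. The sparsification lemma and the usual splitting of variables give the following.

**Fact C** (Impagliazzo et al. 2001). *Under ETH there is $\varepsilon>0$ such that satisfiability of sparse formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$.*

## 3 Components and the Component Graph

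**Definition 1.** Let $G$ be a signed graph. A *$G$-program* is a program whose atoms are placed at vertices of $G$, subject to the following requirement. If an atom at $u$ occurs in the body of a rule with head at $v$, then $G$ has an arc $u\to v$ with the sign of that occurrence. We call $G$ a *Component Graph* of the program.

The *component* at $v$ consists of the atoms at $v$ and their rules. An atom is an *interface atom* if it occurs negated, or occurs in a rule of another component. The *interface size* $b$ is the largest number of interface atoms in a component. We always take $b\ge1$.

For instance, ground the following encoding over a database with $n$ constants, and evaluate the database predicates.

$$\begin{array}{l}
\mathit{in}(X)\leftarrow \mathit{node}(X),\ \mathit{not}\ \mathit{out}(X)\\
\mathit{out}(X)\leftarrow \mathit{node}(X),\ \mathit{not}\ \mathit{in}(X)\\
\mathit{clash}\leftarrow \mathit{edge}(X,Y),\ \mathit{in}(X),\ \mathit{in}(Y),\ \mathit{not}\ \mathit{clash}
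\end{array}$$

Take one component for each defined predicate. The graph has a cycle of two negative arcs on $\mathit{in}$ and $\mathit{out}$, a positive arc from $\mathit{in}$ to $\mathit{clash}$, and a negative loop at $\mathit{clash}$. It stays fixed as the database grows, and $b\le n$.

**Definition 2.** $G^{\rm odd}$ is the subgraph of $G$ induced by the vertices from which an odd cycle can be reached. $G^{\rm neg}$ is the subgraph induced by the vertices from which a negative cycle can be reached.

**Lemma 1.** *A $G$-program is consistent if and only if its components in $G^{\rm odd}$ form a consistent program. It has as many stable models as the program formed by its components in $G^{\rm neg}$.*

*Proof.* Both subgraphs are closed under predecessors, so splitting applies. An odd cycle of atoms projects to a closed walk of $G$ with an odd number of negative arcs, and such a walk contains an odd cycle. So the rules outside $G^{\rm odd}$ form no odd cycle, and every stable model of the lower part extends. Similarly, the rules outside $G^{\rm neg}$ form no negative cycle, so in that case the extension is unique. ∎

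## 4 Handle width

In Sections 4–8, $H$ is a signed graph with vertex set $V$. Later it will be $G^{\rm odd}$ or $G^{\rm neg}$. We first say which components must be examined together.

**Definition 3.** A *block* is a strongly connected component, possibly a single vertex, of the graph formed by $V$ and the positive arcs. The *scope* of a block consists of its vertices and their in-neighbors in $H$. The *scope graph* $M$ is the undirected graph on $V$ in which two vertices are adjacent if they lie in a common scope.

Notice that the ends of every arc of $H$ are equal or adjacent in $M$. Next we say which components determine which others.

**Definition 4.** A *lasso* ending at $v$ is a negative cycle together with a walk, possibly of length zero, from that cycle to $v$. The *closure* $\mathrm{cl}(S)$ of a set $S\subseteq V$ consists of the vertices $v$ such that $S$ meets every lasso ending at $v$. If $X\subseteq\mathrm{cl}(S)$, then $S$ is a *guard* of $X$.

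The closure is monotone and contains $S$. If a lasso avoids $S$, then all its vertices lie outside $\mathrm{cl}(S)$, since each of them is the end of a lasso contained in the given one.

**Definition 5.** A *decomposition* of $H$ is a tree decomposition of $M$ together with a guard for each bag. Its width is the largest size of these guards. The *handle width* $w(H)$ is the least width of a decomposition, and is $0$ for the empty graph.

Recall that a tree decomposition is a tree of vertex sets, called bags, covering all vertices and edges, in which the bags containing any given vertex form a subtree.

Every bag guards itself, so $w(H)\le\mathrm{tw}(M)+1$. Equality holds if every vertex has a negative loop. Also, $w(H)$ is at most the size of any set meeting all negative cycles. The following examples show that neither bound captures it. A *looped* vertex is one with a negative loop.

*A chain.* Take looped vertices $s_1,\dots,s_n$ and disjoint acyclic graphs $D_1,\dots,D_{n-2}$. Add arcs from $s_i$ and $s_{i+1}$ into $D_i$, and from $D_i$ to $s_{i+2}$. The bags $D_i\cup\{s_i,s_{i+1},s_{i+2}\}$ show that $w\le3$, although both bounds above can be arbitrarily large.

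*A grid.* Direct the $n\times n$ grid rightwards and downwards, and put a negative loop at its last corner. If one looped vertex feeds the start of every row, then $w\le2$. If each row has its own looped feeder, then $w\ge n/2$. Indeed, a set $T$ of fewer than $n/2$ vertices misses a column, and misses more than half of the rows together with their feeders. These feeders stay connected in $M-\mathrm{cl}(T)$. But every tree decomposition has a bag whose removal leaves at most half of the feeders in each connected component.

*A ring.* Take a positive cycle of length $n$, feed each of its vertices from its own looped vertex, and let it feed one further looped vertex. One scope contains $n$ looped vertices, so $w\ge n$. If one arc of the cycle is made negative, all blocks become single vertices and $w\le3$.

## 5 Checking consistency on a decomposition

An *assignment on* $X\subseteq V$ gives truth values to the interface atoms at the vertices of $X$.

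**Lemma 2.** *Let $\Pi$ be an $H$-program and let $S$ guard $X$. In time $2^{|S|b}$ times a polynomial, one can list at most $2^{|S|b}$ assignments on $X$ that include the restrictions of all stable models of $\Pi$.*

*Proof.* Let $Y=\mathrm{cl}(S)\setminus S$. Every in-neighbor of a vertex $v\in Y$ lies in $\mathrm{cl}(S)$, since otherwise a lasso avoiding $S$ could be extended to $v$. Also, $Y$ contains no negative cycle.

For each assignment $\sigma$ on $S$, take the rules with heads in $Y$ and evaluate the atoms at $S$ under $\sigma$. The resulting program $\Pi_\sigma$ mentions only atoms at $Y$ and has no negative cycle. We list the assignment on $X$ given by $\sigma$ and the unique stable model of $\Pi_\sigma$.

Let $I$ be a stable model of $\Pi$, let $\sigma$ be its restriction to $S$, and let $J$ be the set of its atoms at $Y$. Then $J$ is a model of $(\Pi_\sigma)^J$. If some $J'\subsetneq J$ were also a model, then $J'\cup(I\setminus J)$ would be a model of $\Pi^I$ smaller than $I$. Hence $J$ is the stable model of $\Pi_\sigma$. ∎

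**Theorem 1.** *Given an $H$-program and a decomposition of $H$ of width $k$, the stable models can be counted in time $2^{kb}$ times a polynomial in the input size.*

*Proof.* Let $\tau$ be an assignment on the scope of a block $Q$. In the rules with heads in $Q$, evaluate under $\tau$ all negative literals and all atoms outside $Q$. Call $\tau$ *correct at $Q$* if the least model of the result agrees with $\tau$ on the interface atoms of $Q$. This can be tested in polynomial time.

An assignment on $V$ determines a reduct. The least model of this reduct can be computed block by block, in a topological order of the positive arcs between blocks. Induction along this order shows that restriction is a bijection from the stable models to the assignments on $V$ that are correct at every block.

For each bag, form the table of distinct assignments given by Lemma 2. Delete the rows that are incorrect at a block whose scope lies in the bag. Every scope is a clique of $M$, so it lies in some bag. Thus stable models correspond bijectively to choices of one row per table that agree on shared vertices.

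Root the tree and count these choices from the leaves upwards. The count of a row is the product, over the children, of the sum of the counts of the child's rows that agree with it. Sorting the tables gives the stated time. ∎

## 6 The Cycle Network

**Definition 6.** A set $T\subseteq V$ *separates* two disjoint sets $A,B\subseteq V$ if no path of $M-\mathrm{cl}(T)$ joins a vertex of $A$ to a vertex of $B$.

A small set may have a large closure, so Menger's theorem does not apply directly to this notion. We now approximate it by cuts in an ordinary network. The use of two copies of each vertex is borrowed from separation tests for Bayesian networks with deterministic nodes (Geiger et al. 1990; Shachter 1998).

Fix a fractional packing $p$ of **maximum** value. One with polynomial support can be computed by linear programming: for each negative arc $u\to v$, use one commodity flowing from $v$ to $u$, with unit vertex capacities.

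**Definition 7.** The *Cycle Network* has nodes $v^\uparrow$ and $v^\downarrow$ of capacity $1$ for every $v\in V$. It also has a node $C$ of capacity $p_C$ for every cycle with $p_C>0$. Its edges are:

1. $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$, for every arc $u\to v$ of $H$;
2. $v^\uparrow\to C$ and $C\to v^\downarrow$, for every $v\in C$;
3. $u^\downarrow\to v^\uparrow$, whenever $u$ and $v$ lie in a common scope, including $u=v$.

A *route* from $s$ to $t$ is a walk from $s^\uparrow$ to $t^\downarrow$. We write $\mathrm{cut}(A,B)$ for the least total capacity of a set of nodes meeting all routes from $A$ to $B$.

The edges of type 3 divide a route into *arches*. An arch climbs against the arcs of $H$ to a cycle, and then descends along the arcs. It thus describes two lassos with the same cycle.

Routes from $s$ to $t$ and from $t$ to $r$ can be concatenated. Reversing a route and exchanging the two kinds of arrow gives a route in the opposite direction.

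**Lemma 3.** *Let $A,B\subseteq V$ be disjoint, and let $c=\mathrm{cut}(A,B)$.*

1. *If $T$ separates $A$ and $B$, then $c\le3|T|$.*
2. *A set of at most $c\,g(c)$ vertices that separates $A$ and $B$ can be found in polynomial time.*

*Proof.* (1) Remove both copies of every vertex of $T$, and all cycle nodes that meet $T$. Their total capacity is at most $3|T|$. In a surviving route, the lassos of every arch avoid $T$, and hence avoid $\mathrm{cl}(T)$. The route would therefore connect its ends in $M-\mathrm{cl}(T)$. So no route from $A$ to $B$ survives.

(2) Compute a minimum cut $Z$. Let $T_0$ be the set of vertices with a copy in $Z$, and let $\mathcal Z$ be the set of cycles in $Z$. Writing $c_1$ for the total weight of $\mathcal Z$, we have $|T_0|+c_1\le c$.

Let $U$ consist of the vertices of $H-T_0$ that can be reached, within $H-T_0$, from a vertex of some cycle $C\notin\mathcal Z$ with $p_C>0$. Put $D=V\setminus(U\cup T_0)$.

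Every cycle of positive weight that meets $D$ belongs to $\mathcal Z$. Consequently every fractional packing in $H[D]$ has value at most $c_1$. Otherwise we could remove $\mathcal Z$ from $p$ and add that packing, contradicting the maximality of $p$. Fact A now gives a set $T_1$ of at most $c_1g(c)$ vertices meeting all negative cycles of $H[D]$. The set $T=T_0\cup T_1$ has size at most $c\,g(c)$.

No arc leads from $U$ to $D$. So a lasso that ends in $D$ and avoids $T_0$ lies entirely in $D$, and meets $T_1$. It follows that $V\setminus\mathrm{cl}(T)\subseteq U$.

By the definition of $U$, every $u\in U$ has an arch from $u$ to itself that avoids $Z$. Along any path of $M[U]$, these arches can be joined by edges of type 3. A path from $A$ to $B$ in $M-\mathrm{cl}(T)$ would thus give a route avoiding $Z$, which is impossible. ∎

The factor $g(c)$ depends only on the cut, and not on the size of $H$ or the value of $p$. This is what allows a single packing to serve all separations.

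## 7 Linked sets

**Definition 8.** A set $S\subseteq V$ of size $k$ is *linked* if every partition $S=A\cup B$ satisfies

$$\mathrm{cut}(A,B)\ \ge\ \frac{\min(|A|,|B|)}{g(k)} .$$

We show that linked sets are the obstructions to small width. The recursion follows the treewidth approximation of Robertson and Seymour (1995), with guards in place of separators.

**Lemma 4.** *Given $H$ and $k\ge2$, in time $2^k|H|^{O(1)}$ one can find either a decomposition of width at most $2k$ or a linked set of size $k$.*

*Proof.* Write $N(W)$ for the set of neighbors of $W$ in $M$ that lie outside $W$. The procedure receives a nonempty set $W$ and a guard $S_0$ of $N(W)$ with $|S_0|<k$. It decomposes $M[W\cup N(W)]$ with $N(W)$ contained in the root bag. The first call has $W=V$ and $S_0=\emptyset$.

Choose $v\in W$ and let $S=S_0\cup\{v\}$. If $|S|<k$, put $T=\emptyset$. Otherwise test all partitions of $S$, and stop if $S$ is linked. If it is not, Lemma 3(2) gives a partition $S=A\cup B$ and a separating set $T$ with $|T|<\min(|A|,|B|)$.

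The root bag is

$$X=N(W)\cup\bigl(W\cap\mathrm{cl}(S\cup T)\bigr),$$

with guard $S\cup T$ of size at most $2k$. We recurse on each connected component $W'$ of $M[W\setminus X]$, and attach the resulting tree to the root. Since $N(W')\subseteq X$, this gives a tree decomposition. It remains to supply a guard of $N(W')$ with fewer than $k$ vertices.

If $|S|<k$, use $S$. Otherwise let $R$ be the connected component of $M-\mathrm{cl}(T)$ containing $W'$. It misses $A$ or $B$, say $B$. Consider a lasso that ends in $N(W')$ and avoids $T$. It avoids $\mathrm{cl}(T)$, is connected in $M$, and is adjacent to $W'$, so it lies in $R$. It meets $S$, because $S\cup T$ guards $X$. Hence it meets $A$. Thus $A\cup T$ guards $N(W')$, and $|A\cup T|<|A|+|B|=k$.

Each call removes its own vertex $v$, so there are at most $|V|$ calls. ∎

**Theorem 2.** *Let $w=w(H)$. A decomposition of width $O(1+w\log^2(w+2))$ can be found in time $2^{O(w\log^2(w+2))}|H|^{O(1)}$.*

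*Proof.* Suppose $S$ is linked, with $|S|=k\ge2$. An optimal decomposition has a bag $X$ such that every connected component of $M-X$ contains at most $k/2$ vertices of $S$. Greedily group these components, and the single vertices of $X$, into two sides that each contain at least $k/4$ vertices of $S$. The guard of $X$ separates the two parts of $S$. Lemma 3(1) gives $k\le12\,w\,g(k)$.

Run Lemma 4 for $k=2,3,\dots$. It returns a decomposition at the latest when this inequality fails, which happens for some $k=O(1+w\log^2(w+2))$. ∎

A linked set also lets many prescribed pairs communicate at once. The proof adapts the flow–cut argument of Leighton and Rao (1999) and Linial et al. (1995). We write $O_H(\cdot)$ when the constant may depend on $H$.

**Lemma 5.** *Fix $H$ and a linked set $S$ of size $k\ge2$. Consider a list of requests $(s,t)$, with $s\ne t$ in $S$, in which every vertex occurs at most $D$ times. In polynomial time one can choose a route for each request so that the total number of visits to each node $x$ is at most*

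$$O\bigl(D\log^3(k+2)\bigr)\,\mathrm{cap}(x)+O_H(1).$$

*Proof.* We first find, for each ordered pair $s\ne t$ in $S$, a probability distribution on routes from $s$ to $t$ without repeated nodes. Writing $\mu_{st}(x)$ for the probability of visiting $x$, we want

$$\sum_{s\ne t}\mu_{st}(x)\le\gamma k\,\mathrm{cap}(x)\quad\text{for all }x,\qquad\text{where }\gamma=O(g(k)\log k).\tag{1}$$

Give the nodes arbitrary lengths $\ell(x)\ge0$, and put $L=\sum_x\mathrm{cap}(x)\ell(x)$. Let $d(s,t)$ be the least length of a route from $s$ to $t$, and set $d(s,s)=0$. By linear programming duality, (1) follows if we always have $\sum_{s,t}d(s,t)\le\gamma kL$.

Replace both $\ell(v^\uparrow)$ and $\ell(v^\downarrow)$ by their maximum. This does not decrease $d$ and at most doubles $L$, so we may assume that the two lengths are equal. Reversal and concatenation then show that $d$ is symmetric and satisfies the triangle inequality. It is also finite, since otherwise some partition of $S$ into nonempty parts would have cut $0$.

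Fix a nonempty $A\subseteq S$, and let $A_\theta=\{s\in S:d(A,s)\le\theta\}$ for $\theta\ge0$. Let $f(x)$ be the least length of a walk from $\{a^\uparrow:a\in A\}$ to $x$, not counting the last node. Then

$$f(s^\uparrow)\le d(A,s)\quad(s\in S),\qquad f(t^\downarrow)+\ell(t^\downarrow)=d(A,t)\quad(t\in S\setminus A).$$

On a route from $A_\theta$ to $S\setminus A_\theta$, consider the first node $x$ with $f(x)+\ell(x)>\theta$. It exists, and it satisfies $f(x)\le\theta$. So the nodes with $f(x)\le\theta<f(x)+\ell(x)$ form a cut. Integrating over $\theta$ and using linkedness, we obtain

$$\sum_{s,t}|d(A,s)-d(A,t)|=2\int_0^\infty|A_\theta|\,|S\setminus A_\theta|\,d\theta\le2k\,g(k)\int_0^\infty\mathrm{cut}(A_\theta,S\setminus A_\theta)\,d\theta\le2k\,g(k)L .$$

Averaging over the random set of Fact B proves (1).

For a request $(s,t)$, now choose $r\in S$ uniformly. Concatenate random routes from $s$ to $r$ and from $r$ to $t$, omitting a part whose ends coincide. By (1), the expected number of visits to $x$ over all requests is at most $2D\gamma\,\mathrm{cap}(x)$.

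These distributions have finite supports and rational probabilities that depend only on $H$ and $S$. If the request $(s,t)$ occurs $n_{st}$ times, assign a route of probability $\nu$ to at most $\lceil\nu n_{st}\rceil$ of its occurrences. This serves every request and adds only $O_H(1)$ visits. ∎

## 8 Turning routes into rules

We now build $H$-programs, assuming that every vertex of $H$ can reach a negative cycle. For the moment we allow *conditions*, each of which prescribes the truth value of one atom. They will be enforced by handles in the next section.

### 8.1 Bits and tests

A *pair* consists of two atoms $a_0,a_1$ at one vertex $u$. It is *valid* if exactly one of them is true, and its value is then the index of that atom. For an arc $e:u\to v$ and $i\in\{0,1\}$, define the literal

$$[e,i]=\begin{cases}a_i&\text{if $e$ is positive,}\\ \mathit{not}\ a_{1-i}&\text{if $e$ is negative.}\end{cases}$$

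This literal may be used in rules at $v$. The pair is valid if and only if exactly one of $[e,0]$ and $[e,1]$ holds. In that case $[e,i]$ says that the value is $i$. To *copy* the pair along $e$, create a pair $a'_0,a'_1$ at $v$ with the rules $a'_i\leftarrow[e,i]$.

To create a *bit* on a negative cycle $C$, put a pair at every vertex of $C$, each a copy of the preceding one. These rules have no positive cycle. Whatever the parity of $C$, they have exactly two stable models in which the pairs are valid, one for each value. On a negative loop they are simply

$$a_0\leftarrow\mathit{not}\ a_1,\qquad a_1\leftarrow\mathit{not}\ a_0 .$$

A bit may then be copied along further arcs. A vertex *holds* the bit if it has one of its pairs, and *sees* the bit if an in-neighbor holds it. Since every pair is a copy, a vertex sees all the bits it holds.

Every vertex $v$ gets one atom $\mathit{bad}_v$, with the condition that it be false. One rule for $\mathit{bad}_v$ forbids any chosen combination of values of bits seen by $v$. In this way $v$ can test a clause, or the equality of two bits.

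We also make every bit valid. Choose an arc $e:u\to v$ of its cycle, and add at $v$ the rules

$$\mathit{bad}_v\leftarrow[e,0],[e,1],\qquad \mathit{ok}\leftarrow[e,0],\qquad \mathit{ok}\leftarrow[e,1].$$

Here $\mathit{ok}$ is a new atom, which we declare *required* to be true.

### 8.2 Comparing bits inside a block

Let $v\ne v'$ lie in the same block. Suppose that $v$ sees a string $x$ of bits, and $v'$ sees a string $y$ of the same length. Copying $x$ to $v'$ might overload the vertices between them. We compare the strings through the order of derivation instead. Encoding data by orders is familiar from slightly superexponential lower bounds (Lokshtanov et al. 2018; Hecher 2022).

**Lemma 6.** *If the strings have length at most $\log(q!)$, their equality can be expressed by $q$ required atoms, using at most $2q$ new atoms at each vertex.*

*Proof.* Assign to the possible strings $\sigma$ distinct permutations $\pi_\sigma$ of $\{1,\dots,q\}$. Create atoms $\alpha_1,\dots,\alpha_q$ at $v$ and $\beta_1,\dots,\beta_q$ at $v'$. Copy each $\alpha_i$ along a positive path from $v$ to $v'$, stopping just before $v'$. Copy each $\beta_i$ in the same way towards $v$. For all $\sigma$ and $i$, add the following rules, whose bodies use the last copies:

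$$\begin{array}{l}
\alpha_{\pi_\sigma(i)}\leftarrow[x=\sigma],\ \beta_{\pi_\sigma(1)},\dots,\beta_{\pi_\sigma(i-1)}\\
\beta_{\pi_\sigma(i)}\leftarrow[y=\sigma],\ \alpha_{\pi_\sigma(1)},\dots,\alpha_{\pi_\sigma(i)} .
\end{array}$$

Here $[x=\sigma]$ is the conjunction of the corresponding literals $[e,j]$. We require all the atoms $\beta_i$.

Once valid bits are evaluated, this is a positive program. If $x=y$, the two kinds of rule fire alternately and derive every atom. Otherwise let $i$ be the first position where $\pi_x$ and $\pi_y$ differ. Consider the set consisting of

$$\alpha_{\pi_x(1)},\dots,\alpha_{\pi_x(i)},\qquad\beta_{\pi_y(1)},\dots,\beta_{\pi_y(i-1)}$$

and their copies. Every further $\alpha$ needs $\beta_{\pi_x(i)}$, and every further $\beta$ needs $\alpha_{\pi_y(i)}$. Neither atom belongs to the set, so the set is closed under the rules. Hence some required atom is false. ∎

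The cost per compared bit is $2q/\lfloor\log(q!)\rfloor$, which tends to zero as $q$ grows.

### 8.3 Encoding a formula

**Proposition 1.** *There is an absolute constant $K$ with the following property. Fix $\eta>0$ and a signed graph $H$ of handle width $w\ge1$ in which every vertex reaches a negative cycle. From a sparse formula $\Phi$ with $m$ clauses, one can construct in polynomial time an $H$-program $\Pi_0$ and at most $\eta m+O(1)$ conditions such that:*

1. *every component has at most $Km\log^3(w+2)/w+O(1)$ atoms;*
2. *every rule has length $O(1)$;*
3. *$\Phi$ is satisfiable if and only if some stable model of $\Pi_0$ meets all the conditions.*

*The terms $O(1)$ depend only on $H$ and $\eta$.*

*Proof.* If $w\le4$, create one bit for each variable on a fixed negative cycle, and test all clauses at one vertex of that cycle. This uses at most $9m+1$ atoms per vertex. Only the last step below is then needed.

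Let $w\ge5$, and let $k$ be the largest even integer with $2k<w$. Then $k\ge\max(2,w/4)$, and Lemma 4 gives a linked set $S$ of size $k$.

*Routes.* Distribute the variables evenly over one half of $S$, and the clauses evenly over the other half. Every occurrence of a variable in a clause gives a request from the vertex of the variable to the vertex of the clause. There are at most $3m$ variables, so each vertex occurs in at most $D=18m/k+3$ requests. Choose routes by Lemma 5.

*Bits.* For every arch of every route, create a fresh bit on the cycle of the arch, and copy it along the two walks to the ends of the arch. A visit to $v^\uparrow$, to $v^\downarrow$, or to a cycle through $v$ costs at most three atoms at $v$. These nodes have total capacity at most $3$. So this step places

$$O\bigl(m\log^3(w+2)/w\bigr)+O_H(1)$$

atoms at each vertex, where the first constant is absolute.

*Tests.* At the vertex of each variable, test that the first bits of its routes are equal. At the vertex of each clause, test the clause on the last bits of its routes.

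We also test that consecutive arches of a route carry equal bits. Their meeting ends lie in the scope of one block, so the two bits are seen by vertices $v,v'$ of that block. If $v=v'$, test them there. Collect the remaining comparisons by the pair $(v,v')$, and apply Lemma 6 to batches of $\lfloor\log(q!)\rfloor$ of them, with at most one smaller batch per pair. There are $O_H(m)$ comparisons. For a large enough constant $q=q(H)$, this adds at most $m/w+O_H(1)$ atoms per vertex.

*Correctness.* By splitting, a stable model of $\Pi_0$ is given by an independent choice of stable model on the cycle of each bit. The other atoms are then uniquely determined. All atoms $\mathit{bad}_v$ are false and all required atoms are true exactly when the bits are valid, the bits belonging to each variable agree, and their values satisfy $\Phi$.

*Conditions.* There are $O_H(m)$ required atoms. Divide those at each vertex into groups of size $h$, with at most one smaller group. For each group choose an arc leaving its vertex, and create an atom $z$ at the head of that arc. If the arc is positive, define $z$ by the conjunction of the group, and prescribe that $z$ be true. If it is negative, add $z\leftarrow\mathit{not}\ a$ for each $a$ in the group, and prescribe that $z$ be false. In both cases the condition says that the whole group is true.

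For a large enough constant $h$, there are at most $\min(\eta,1/w)\,m+O(1)$ groups. Their conditions, together with those on the atoms $\mathit{bad}_v$, are the conditions of the proposition. ∎

## 9 The cost of consistency checking: Main Result

**Definition 9.** For a signed graph $G$, let $e(G)$ be the infimum of the numbers $s\ge0$ such that consistency of $G$-programs can be decided in time $2^{sb}\|\Pi\|^{O(1)}$. Define $e^\#(G)$ in the same way for counting stable models. The algorithm and the polynomial may depend on $G$.

**Theorem 3.** *Let $G$ be any signed graph, and put $w=w(G^{\rm odd})$ and $w^\#=w(G^{\rm neg})$.*

1. *We have $e(G)\le w$ and $e^\#(G)\le w^\#$.*
2. *One algorithm, given $G$ and a $G$-program $\Pi$, decides consistency in time $2^{O(b(1+w\log^2(w+2)))}(\|\Pi\|+|G|)^{O(1)}$. The same holds for counting, with $w^\#$ in place of $w$.*
3. *Under ETH there is $\delta>0$, independent of $G$, such that*

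$$e(G)\ge\frac{\delta\,w}{\log^3(w+2)},\qquad e^\#(G)\ge\frac{\delta\,w^\#}{\log^3(w^\#+2)} .$$

*The lower bounds hold even if $b$ bounds the total number of atoms in each component, and rule lengths are bounded by a constant depending on $G$.*

*Proof.* Parts 1 and 2 follow from Lemma 1 and Theorems 1 and 2.

For part 3, let $H$ be $G^{\rm odd}$ in the case of consistency, and $G^{\rm neg}$ in the case of counting. Put $\omega=w(H)$. There is nothing to prove if $\omega=0$. Otherwise take $\varepsilon$ from Fact C, and apply Proposition 1 to a sparse formula $\Phi$, with $\eta=\min(1/\omega,\varepsilon/4)$.

*Enforcing a condition.* For an arc $e$ and an atom $a$ at its tail, write $e(a)$ for the literal $a$ or $\mathit{not}\ a$, according to the sign of $e$. Given a condition on an atom $z$, choose a path from the vertex of $z$ to a vertex $u$ of a negative cycle $C$. In the case of consistency, choose $C$ odd.

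Pass $z$ along the path by rules $a'\leftarrow e(a)$, obtaining an atom $z'$ at $u$. Let $e_0:u\to v$ be the arc of $C$ leaving $u$, and let $\lambda=e_0(z')$. The literal $\lambda$ is equivalent to $z$ or to its negation. Create a new atom $o_x$ at each vertex $x$ of $C$, with a rule $o_y\leftarrow e(o_x)$ for each arc $e:x\to y$ of $C$. Then attach $\lambda$ as one of Costantini's two kinds of handle.

* If the condition says that $\lambda$ is false, add $\lambda$ to the body of the rule for $o_v$. This is an AND handle.
* If the condition says that $\lambda$ is true, add the rule $o_v\leftarrow\lambda$. This is an OR handle.

Call these rules the *enforcer* of the condition. If the condition holds, the handle fixes $o_v$, and the enforcer has exactly one stable model. Otherwise it reduces to a bare cycle. It then has no stable model if $C$ is odd, and two if $C$ is not odd.

Each enforcer adds at most two atoms per vertex. So the program $\Pi$ consisting of $\Pi_0$ and all the enforcers is a $G$-program with at most

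$$b=(K+2)\,m\log^3(\omega+2)/\omega+O_H(1)$$

atoms per component. Put $\delta=\varepsilon/(4(K+2))$ and $s=\delta\omega/\log^3(\omega+2)$. Then $sb\le\varepsilon m/4+O_H(1)$.

*Consistency.* All enforcers use odd cycles. By splitting and Proposition 1, $\Pi$ is consistent if and only if $\Phi$ is satisfiable. An algorithm with coefficient $s$ would decide $\Phi$ in time $2^{\varepsilon m/4}m^{O(1)}$, contrary to Fact C.

*Counting.* For a stable model $I$ of $\Pi_0$, let $n_j(I)$ be the number of stable models of the $j$-th enforcer, evaluated under $I$. The indicator that $I$ meets the $j$-th condition is $n_j(I)$ if the cycle $C_j$ of that enforcer is odd, and $2-n_j(I)$ otherwise. The number of models meeting all conditions is therefore

$$\sum_I\ \prod_{C_j\text{ odd}}n_j(I)\prod_{C_j\text{ not odd}}\bigl(2-n_j(I)\bigr).$$

Expand the last product. This gives an integer combination of at most $2^{\varepsilon m/4+O_H(1)}$ terms. By splitting, each term is the number of stable models of $\Pi_0$ together with a subset of the enforcers. A counting algorithm with coefficient $s$ would thus decide $\Phi$ in time $2^{\varepsilon m/2}m^{O(1)}$, again contrary to Fact C. ∎

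The ring of Section 4 illustrates the theorem. With one negative arc on its long cycle, it has $e(G)\le3$. If all arcs of that cycle are positive, then under ETH it has $e(G)=\Omega(n/\log^3n)$, although the underlying undirected graph is unchanged and has treewidth $2$.

## 10 Usefulness of the results

### 10.1 Classes of Component Graphs

A method for building programs from components may restrict how they are connected, in order to keep consistency checking cheap when interfaces are small. Under ETH, Theorem 3 identifies all the restrictions on the graph that achieve this.

**Corollary 1.** *Assume ETH, and let $\mathcal G$ be any class of signed graphs. For $G$-programs with $G\in\mathcal G$, the following are equivalent.*

1. *$w(G^{\rm odd})$ is bounded on $\mathcal G$.*
2. *Consistency can be decided in time polynomial in $2^b$, $\|\Pi\|$ and $|G|$.*
3. *Consistency can be decided in time $f(G)\,(2^b\|\Pi\|)^c$, for some function $f$ and constant $c$.*

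*The same equivalence holds for counting, with $G^{\rm neg}$ in place of $G^{\rm odd}$.*

*Proof.* Theorem 3(2) shows that 1 implies 2, and clearly 2 implies 3. Statement 3 gives $e(G)\le c$ on $\mathcal G$, which bounds the width by Theorem 3(3). The argument for counting is identical. ∎

### 10.2 Predicate dependency graphs

Consider a fixed function-free normal program whose defined predicates have arity at most $r\ge1$. Let $G$ be its signed dependency graph on these predicates. The input is a database for the remaining predicates, which may have any arity. Let $n$ be the total number of constants, and put $w=w(G^{\rm odd})$.

**Corollary 2.** *For every such program, consistency can be decided in time $2^{wn^r}n^{O(1)}$. Under ETH, for every $G$ and $r$ there is such a program for which time $2^{sn^r}n^{O(1)}$ is impossible whenever $0\le s<\delta w/\log^3(w+2)$.*

*Proof.* Grounding gives a $G$-program of polynomial size with $b\le n^r$, which proves the first claim.

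The hard programs of Theorem 3 have bounded rule length. Their rules therefore have finitely many shapes, where a shape lists the vertex of the head and the arcs used by the body. Name the atoms at each vertex by $r$-tuples over $n=\lceil b^{1/r}\rceil$ constants. For each possible shape, write one non-ground rule with a database predicate that lists its instances. This fixed encoding has graph $G$ and produces all the hard programs. Since $n^r=(1+o(1))b$, the lower bound carries over. ∎

### 10.3 Limits of the results

The two bounds of Theorem 3 differ by a factor $O(\log^3(w+2))$. We do not know whether this gap can be closed.

The lower bounds concern growing interfaces. For $b=1$ our algorithms remain valid, and show that consistency is fixed-parameter tractable in the handle width of the atom dependency graph. In that case, however, bounded width is not necessary for tractability. An acyclic graph with a negative loop added at every vertex can have large handle width, but programs with this atom dependency graph have no even cycles and are easy (Lin and Zhao 2004). A classification for components consisting of single atoms remains open.
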